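\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\bm{A}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vk}{\bm{\kappa}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\Sig}{\mathsf{Sig}}
\DeclareMathOperator{\conv}{conv}
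\DeclareMathOperator{\ext}{ext}

\title{Regular Triangulations and the Accuracy of\\ Relative Entropy Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of AM/GM exponentials (SAGE) provide tractable certificates of signomial nonnegativity. Murray, Chandrasekaran and Wierman proved that a nonnegative signomial is SAGE if the exponents of its positive terms are affinely independent. We extend this theorem, in quantitative form, to arbitrary exponents. Let $d_i$ be the largest number of maximal simplices that share the $i^{\text{th}}$ positive exponent in a regular triangulation of the positive exponents. We prove that every nonnegative signomial becomes SAGE when each positive coefficient $c_i$ is replaced by $2d_ic_i$, regardless of the number and position of its negative terms. No multiplier in such a statement can be smaller than $d_i$. This determines the worst-case multiplicative gap between SAGE and nonnegativity within a factor of two for every positive support, and we find it exactly for several families. For $t$ positive terms in $n$ variables, the largest gap lies between the number of facets of a cyclic $n$-polytope with $t-1$ vertices and twice that number. The results extend to nonnegativity on polyhedra.

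\medskip
\noindent\textbf{Keywords:} signomials, SAGE, SONC, approximation guarantees, regular triangulations, upper bound theorem
\end{abstract}

\section{Introduction}

A tractable sufficient condition for nonnegativity raises two questions: when is it necessary, and how much does it lose when it is not? This article addresses the second question for the SAGE certificates of Chandrasekaran and Shah \cite{CS}.

A signomial is a linear combination of exponentials of linear forms. Sorting its terms by sign, we write it as
\begin{equation}\label{eq:f}
f=p-q,\qquad p(\vx)=\sum_{i=1}^t c_i\exp(\va_i\tr\vx),\qquad q(\vx)=\sum_{j=1}^k w_j\exp(\vb_j\tr\vx),
\end{equation}
where all $c_i$ and $w_j$ are positive and the $t+k$ exponents are distinct points of $\R^n$. We call the $\va_i$ the \emph{positive exponents}. A signomial is \emph{SAGE} if it is a sum of nonnegative signomials that have at most one negative term each. This property can be tested with a relative entropy program.

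Murray, Chandrasekaran and Wierman showed that nonnegativity and the SAGE property are equivalent when the Newton polytope is a simplex and all positive terms sit at its vertices \cite[Theorem~9]{MCW}. They also showed that one more positive term can destroy the equivalence, and that the SAGE lower bound on a finite infimum can be $-\infty$ \cite[\S6.1]{MCW}. A general accuracy guarantee therefore cannot be additive. We measure accuracy instead by the factor $\gamma$ for which $p-q\geq0$ forces $\gamma p-q$ to be SAGE. The value $\gamma=k$ always works, since each negative term can be given its own copy of $p$. The simplicial theorem says that $\gamma=1$ works, for all $k$, when the $\va_i$ are affinely independent.

We determine the best factor, up to a factor of two, for every set of positive exponents. It is governed by the number of simplices that can meet at a single vertex of a regular triangulation. Neither the total number of simplices nor the number of negative terms enters the bound.

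\subsection{Our contributions}

Section \ref{sec:background} defines the \emph{gap} $\Gamma(\A)$ of a matrix $\A$ of positive exponents as the infimum of the factors $\gamma$ above. It also records a dual test for the SAGE property.

Section \ref{sec:main} contains the main results. Theorem \ref{thm:upper} shows that multiplying each $c_i$ by twice a combinatorial degree $d_i$ makes every nonnegative signomial SAGE. Theorem \ref{thm:lower} shows that the multiplier of $c_i$ must be at least $d_i$, however large the other multipliers are. For $d(\A)=\max_i d_i$ and a full-dimensional Newton polytope we obtain
\begin{equation}\label{eq:headline}
d(\A)\;\leq\;\Gamma(\A)\;\leq\;\min\Big\{2,\frac{t}{n+1}\Big\}\,d(\A).
\end{equation}
The simplicial theorem of \cite{MCW} is the case $t=n+1$, where $d(\A)=1$. We prove both theorems in the more general setting of nonnegativity on a polyhedron.

Section \ref{sec:consequences} evaluates these bounds. Theorem \ref{thm:worst} shows that the largest gap has order $t^{\lfloor n/2\rfloor}$ for fixed $n$, and gives its exact asymptotics when $t-n$ is fixed. Theorem \ref{thm:exact} computes the gap for several families, including all supports with $t=n+2$. Corollary \ref{cor:opt} gives approximation guarantees for signomial optimization. Section \ref{sec:open} discusses the factor of two that remains undetermined in general.

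\subsection{Related work}

\subsubsection{Exactness of AM/GM certificates}

Certificates based on the AM/GM inequality go back to Reznick \cite{Rez}. For polynomials they are known as sums of nonnegative circuit polynomials (SONC), and Iliman and de Wolff proved a polynomial form of the simplicial theorem \cite{IdW}. Wang obtained exactness for further Newton polytopes by restricting the positions of the negative exponents \cite{Wang}. Forsg{\aa}rd and de Wolff characterized exactness for generic supports \cite{FdW}. Their description of the boundary of the SONC cone by regular subdivisions and tropical hypersurfaces is the closest precedent for the geometry used here.

More recently, Feliu, Ferrer and Telek proved exactness when the negative exponents are interior to the Newton polytope and the signed support is \emph{nonseparable} \cite[Theorem~B]{FFT}. This means that every regular subdivision of the positive exponents has a cell containing all negative exponents. Averkov, Ellwanger, Theobald and de Wolff extended the simplicial theorem to certain constraint sets \cite{AETW}. These results identify cases with no loss, whereas ours bound the loss without restricting the support.

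\subsubsection{Quantitative comparisons}

Moustrou, Riener, Theobald and Verdure compare the SAGE and SONC cones with the nonnegativity cone for particular families of symmetric forms \cite{MRTV}. We have not found published upper and lower bounds that match, up to an absolute constant, for general positive supports.

On the dual side, our problem asks for an approximation of a log-convex function by a positive combination of exponentials. In one variable, approximations of this kind within a constant factor go back to Erd\H{o}s and K\H{o}v\'ari \cite{EK}. Our short treatment of the univariate case borrows the argument behind Ugaheri's maximum principle in potential theory (see \cite{Kishi}).

\subsection{Notation and conventions}

Vectors and matrices are set in boldface, $[t]=\{1,\ldots,t\}$, and $\circ$ is the entrywise product. As in \cite{MCW}, we write $\A=[\va_1,\ldots,\va_t]$ and $\Sig(\A,\vc)(\vx)=\sum_i c_i\exp(\va_i\tr\vx)$. In \eqref{eq:f} we always take $n,t,k\geq1$.

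The vertex set of a polyhedron $P$ is $\ext P$. A polyhedron is \emph{pointed} if it contains no line. A linear function that is bounded above on a nonempty pointed polyhedron attains its maximum at a vertex. For regular subdivisions and triangulations we refer to \cite{DRS}. A triangulation need not use all of the given points.

\section{Background on SAGE Functions and Their Gap}\label{sec:background}

\subsection{SAGE functions on a polyhedron}

Fix a nonempty polyhedron
\[
X=\{\vx\in\R^n:\vg_l\tr\vx\leq\beta_l\text{ for }l\in[m]\}.
\]
The case $m=0$ gives $X=\R^n$, and we then drop $X$ from the notation. A signomial is \emph{$X$-AGE} if it is nonnegative on $X$ and has at most one negative term. A finite sum of such signomials is \emph{$X$-SAGE} \cite{MCW2}. Our upper bounds produce summands that use only the exponents of $f$, while our lower bounds exclude summands with arbitrary exponents.

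We assume throughout that the vectors $\va_i-\va_1$ and $\vg_l$ together span $\R^n$. For $X=\R^n$ this says that $\conv\{\va_i\}$ is full dimensional. The assumption loses no generality. If $\vz$ is orthogonal to all these vectors, then $X$ and $\exp(-\va_1\tr\vx)p(\vx)$ are invariant under translation along $\vz$. Nonnegativity of $f$ on $X$ then forces $(\vb_j-\va_1)\tr\vz=0$ for all $j$, so after dividing by $\exp(\va_1\tr\vx)$ we can discard the direction $\vz$.

\subsection{From exactness to approximation}

Call $\vk\in\R^t_+$ \emph{admissible} for $(\A,X)$ if, for every signomial \eqref{eq:f} with positive exponents $\A$,
\[
\Sig(\A,\vc)-q\geq0\text{ on }X\quad\Longrightarrow\quad\Sig(\A,\vk\circ\vc)-q\text{ is $X$-SAGE}.
\]
Increasing the entries of an admissible vector preserves admissibility. The \emph{gap} is
\[
\Gamma(\A,X)=\inf\{\gamma:\gamma\bm1\text{ is admissible for }(\A,X)\}.
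\]
We define $\Gamma_k(\A,X)$ in the same way, using only signomials with at most $k$ negative terms.

\subsection{A dual test}

Identify $(x_0,\vx)\in\R^{n+1}$ with the affine function $\ell(\vy)=x_0+\vx\tr\vy$ on the space of exponents. For $\vh\in\R^t$ define
\[
Q(\vh)=\{\ell:\nabla\ell\in X,\ \ell(\va_i)\leq h_i\text{ for }i\in[t]\},\qquad
H_{\vh}(\vy)=\sup_{\ell\in Q(\vh)}\ell(\vy).
\]
The polyhedron $Q(\vh)$ is nonempty and pointed, and it is closed under subtracting positive constants from $\ell$. When $X=\R^n$, the function $H_{\vh}$ is the lower convex envelope of the points $(\va_i,h_i)$. The vertices of $Q(\vh)$ then correspond to the $n$-dimensional cells of the regular subdivision induced by $\vh$.

Write $p[\ell]=\sum_i c_ie^{\ell(\va_i)}$ and $q[\ell]=\sum_j w_je^{\ell(\vb_j)}$. If $f\geq0$ on $X$, then
\begin{equation}\label{eq:basic}
q[\ell]\;\leq\;p[\ell]\;\leq\;\sum_{i=1}^t c_ie^{h_i}\qquad\text{for all }\ell\in Q(\vh).
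\end{equation}
In particular, every $H_{\vh}(\vb_j)$ is finite.

The next lemma is a form of the duality for SAGE cones in \cite{CS,MCW2}. The proof follows the concavity argument used for simplices in \cite{AETW}.

\begin{lemma}\label{lem:dual}
Suppose $f\geq0$ on $X$, and suppose $\hat{\vc}\in\R^t$ satisfies
\begin{equation}\label{eq:test}
\sum_{j=1}^k w_je^{H_{\vh}(\vb_j)}\;\leq\;\sum_{i=1}^t\hat c_ie^{h_i}\qquad\text{for all }\vh\in\R^t.
\end{equation}
Then $\Sig(\A,\hat{\vc})-q$ is $X$-SAGE.
\end{lemma}

\begin{proof}
Linear programming duality gives
\[
H_{\vh}(\vb_j)=\min\Big\{\bm\lambda\tr\vh+\bm\mu\tr\bm\beta:\ \bm\lambda,\bm\mu\geq\bm0,\ \bm1\tr\bm\lambda=1,\ \A\bm\lambda+\textstyle\sum_l\mu_l\vg_l=\vb_j\Big\},
\]
and the feasible set does not depend on $\vh$. Hence $G_j(\vv)=w_j\exp H_{\ln\vv}(\vb_j)$ is an infimum of positive multiples of weighted geometric means. It is positive, concave and positively homogeneous on $\R^t_{++}$. Extend $-G_j$ to a proper convex function by giving it the value $0$ at the origin and $+\infty$ at all remaining points.

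The subdifferential of a sum of proper convex functions is the sum of their subdifferentials, provided the relative interiors of their domains have a common point \cite[Theorem~23.8]{Roc}. Condition \eqref{eq:test} says that $-\hat{\vc}$ is a subgradient of $-\sum_jG_j$ at the origin. Therefore $\hat{\vc}=\sum_j\vc^{(j)}$, where $\vv\tr\vc^{(j)}\geq G_j(\vv)>0$ for all $\vv\in\R^t_{++}$. This forces $\vc^{(j)}\geq\bm0$.

Given $\vx\in X$, take $h_i=\va_i\tr\vx$ and $v_i=e^{h_i}$. The function $\vy\mapsto\vx\tr\vy$ belongs to $Q(\vh)$, so
\[
\Sig(\A,\vc^{(j)})(\vx)\geq G_j(\vv)\geq w_j\exp(\vb_j\tr\vx).
\]
Thus the signomials $\Sig(\A,\vc^{(j)})-w_j\exp(\vb_j\tr\vx)$ are $X$-AGE, and they have the required sum.
\end{proof}

The test has an immediate consequence.

\begin{proposition}\label{prop:cells}
Let $V(\A,X)=\max_{\vh}|\ext Q(\vh)|$. Then $V(\A,X)\bm1$ is admissible for $(\A,X)$.
\end{proposition}

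\begin{proof}
Each supremum $H_{\vh}(\vb_j)$ is attained at a vertex of $Q(\vh)$. So the left side of \eqref{eq:test} is at most $\sum_{\ell\in\ext Q(\vh)}q[\ell]$. Now apply \eqref{eq:basic} and Lemma \ref{lem:dual}.
\end{proof}

This proof only needs enough vertices to attain the $k$ suprema. For a nonseparable signed support one vertex suffices, which recovers \cite[Theorem~B]{FFT}. In general, however, $V(\A)$ has the wrong order of magnitude; see Example \ref{ex:skew}.

\section{The Role of Vertex Degrees in the SAGE Gap}\label{sec:main}

We first state the results and discuss them. The two proofs follow in Sections \ref{sec:upper} and \ref{sec:lower}.

\subsection{Summary of main results}

For $i\in[t]$ and $\vr=(r_l)_{l\in[t]\setminus\{i\}}$, consider the polyhedron
\[
D_i(\vr)=\{\vx\in X:(\va_l-\va_i)\tr\vx\leq r_l\text{ for all }l\neq i\}.
\]
It is pointed by our spanning assumption. If $r_l=\ln(c_i/c_l)$, it is the part of $X$ on which the $i^{\text{th}}$ term of $p$ is the largest. We define the \emph{degree} of $\va_i$ by
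\[
d_i=\max_{\vr}|\ext D_i(\vr)|,\qquad\text{and set}\qquad d(\A,X)=\max_i d_i.
\]
The degrees are positive integers, and they do not change when $X$ is replaced by a dilate $\rho X$ with $\rho>0$. For $X=\R^n$, the degree $d_i$ is the largest number of $n$-simplices with vertex $\va_i$ in a regular triangulation of $\A$ (Lemma \ref{lem:poly} in the appendix).

\begin{theorem}\label{thm:upper}
If the signomial \eqref{eq:f} is nonnegative on $X$, then
\[
\sum_{i=1}^t2d_i\,c_i\exp(\va_i\tr\vx)-\sum_{j=1}^kw_j\exp(\vb_j\tr\vx)
\]
is $X$-SAGE. That is, $(2d_1,\ldots,2d_t)$ is admissible for $(\A,X)$.
\end{theorem}

The second theorem shows that each of these multipliers is within a factor of two of the best possible.

\begin{theorem}\label{thm:lower}
Let $\vk\in\R^t_+$, and suppose $\kappa_i<k\leq d_i$ for some index $i$ and integer $k$. For every sufficiently large $\rho$ there is a signomial $\Sig(\A,\vc)-q$ of the form \eqref{eq:f}, with $k$ negative terms, which is nonnegative on $\rho X$ while $\Sig(\A,\vk\circ\vc)-q$ is not $\rho X$-SAGE.

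In particular, if $X$ is a cone, for example $X=\R^n$, then every admissible $\vk$ has $\kappa_i\geq d_i$ for all $i$.
\end{theorem}

\begin{corollary}\label{cor:main}
If $X$ is a polyhedral cone, then $d(\A,X)\leq\Gamma(\A,X)\leq2d(\A,X)$. If $X=\R^n$, then $\frac{t}{n+1}d(\A)\bm1$ is also admissible, and so \eqref{eq:headline} holds.
\end{corollary}

\begin{proof}
The first claim combines the two theorems. For the second, the map $\ell\mapsto\nabla\ell$ identifies the face $\{\ell\in Q(\vh):\ell(\va_i)=h_i\}$ with $D_i(\vr)$, where $r_l=h_l-h_i$. Every vertex of $Q(\vh)\subset\R^{n+1}$ lies on at least $n+1$ of these $t$ faces. Hence $(n+1)V(\A)\leq\sum_id_i$, and Proposition \ref{prop:cells} applies.
\end{proof}

If $X=\R^n$ and $t=n+1$, each $D_i(\vr)$ is a translated simplicial cone. Then $d(\A)=1$ and $\bm1$ is admissible, which is \cite[Theorem~9]{MCW}.

\begin{example}\label{ex:skew}
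Let $\A$ consist of $s\geq3$ points on each of two skew lines in $\R^3$. An affine function can be prescribed independently on the two lines. Thus $Q(\vh)$ is a product of two planar polyhedra with up to $s-1$ vertices each. It follows that $V(\A)=(s-1)^2$ and $d(\A)=2(s-1)$. Counting cells gives a quadratic bound on the gap, whereas Corollary \ref{cor:main} gives $2(s-1)\leq\Gamma(\A)\leq4(s-1)$.
\end{example}

\subsection{Proof of the upper bound (Theorem \ref{thm:upper})}\label{sec:upper}

We verify \eqref{eq:test} by integrating the inequality $q[\ell]/p[\ell]\leq1$ along the edges of $Q(\vh)$. Fix $\vh$, and abbreviate $Q=Q(\vh)$ and $H=H_{\vh}$. Put
\[
p_i(\ell)=c_ie^{\ell(\va_i)},\qquad\alpha_i=c_ie^{h_i},\qquad S_i(\tau)=\{\ell\in Q:p_i(\ell)=\tau\}\quad\text{for }0<\tau\leq\alpha_i.
\]
The slice $S_i(\tau)$ is the intersection of $Q$ with the hyperplane $\ell(\va_i)=\ln(\tau/c_i)$, and it may be empty. The map $\ell\mapsto\nabla\ell$ is an affine bijection from $S_i(\tau)$ onto $D_i(\vr)$, where $r_l=h_l-\ln(\tau/c_i)$. Consequently
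\begin{equation}\label{eq:slicecount}
|\ext S_i(\tau)|\leq d_i.
\end{equation}
The main step is the following inequality, which holds for every exponent $\vb$ with the same slices.

\begin{lemma}\label{lem:slice}
Suppose $H(\vb)$ is finite, and define
\[
\Phi_i(\tau)=\sum_{\ell\in\ext S_i(\tau)}\frac{e^{\ell(\vb)}}{p[\ell]}.
\qquad\text{Then}\qquad
\sum_{i=1}^t\int_0^{\alpha_i}\Phi_i(\tau)\,\mathrm d\tau\;\geq\;\frac12\,e^{H(\vb)}.
\]
\end{lemma}

\begin{proof}
Unless $\tau$ is the value of $p_i$ at a vertex of $Q$, the vertices of $S_i(\tau)$ are the points at which the slicing hyperplane crosses the bounded or unbounded edges of $Q$. So $\Phi_i$ is continuous off a finite set, and the integrals are well defined.

For $0<\gamma\leq1$ consider the nonempty polyhedron
\[
Q_\gamma=\{\ell\in Q:\ell(\vb)\geq H(\vb)+\ln\gamma\},
\]
and set
\[
T_i(\gamma)=\max_{\ell\in Q_\gamma}p_i(\ell)\in(0,\alpha_i],\qquad T(\gamma)=\sum_{i=1}^tT_i(\gamma).
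\]
The function $T$ is nonincreasing. The number $\ln(T_i(\gamma)/c_i)$ is the value of a feasible and bounded linear program whose right-hand side is affine in $\ln\gamma$. By duality it is a minimum of finitely many affine functions of $\ln\gamma$. Hence $T$ is continuous on $(0,1]$.

We claim that
\begin{equation}\label{eq:interval}
\Phi_i(\tau)\geq\frac{\gamma\,e^{H(\vb)}}{T(\gamma)}\qquad\text{whenever}\qquad\gamma T_i(1)\leq\tau\leq T_i(\gamma).
\end{equation}
If $\ell\in Q_1$ attains $T_i(1)$, then $\ell+\ln\gamma$ belongs to $Q_\gamma$ and $p_i(\ell+\ln\gamma)=\gamma T_i(1)$. The function $p_i$ also takes the value $T_i(\gamma)$ on $Q_\gamma$. As $Q_\gamma$ is convex, $S_i(\tau)$ meets $Q_\gamma$ for every $\tau$ in the stated interval. The linear function $\ell\mapsto\ell(\vb)$ is bounded above on the pointed polyhedron $S_i(\tau)$, so it attains its maximum there at a vertex $\ell^\star$. Because the slice meets $Q_\gamma$, this maximizer lies in $Q_\gamma$. Therefore $e^{\ell^\star(\vb)}\geq\gamma e^{H(\vb)}$ and $p[\ell^\star]=\sum_lp_l(\ell^\star)\leq T(\gamma)$, which proves \eqref{eq:interval}.

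Now fix $s\in(0,1)$. The continuous function $\gamma\mapsto\gamma T(1)/T(\gamma)$ is at most $\gamma$, and it equals $1$ at $\gamma=1$. We may thus choose $\gamma$ with $\gamma T(1)=sT(\gamma)$. For this $\gamma$, the lower bound in \eqref{eq:interval} equals $se^{H(\vb)}/T(1)$. The $t$ intervals in \eqref{eq:interval} have total length
\[
T(\gamma)-\gamma T(1)=(1-s)T(\gamma)\geq(1-s)T(1).
\]
Writing $\operatorname{Leb}$ for Lebesgue measure on $(0,\alpha_i]$, we conclude that
\begin{align*}
\sum_{i=1}^t\int_0^{\alpha_i}\Phi_i(\tau)\,\mathrm d\tau
&\geq\frac{e^{H(\vb)}}{T(1)}\int_0^1\sum_{i=1}^t\operatorname{Leb}\Big\{\tau:\Phi_i(\tau)\geq\frac{se^{H(\vb)}}{T(1)}\Big\}\,\mathrm ds\\
&\geq e^{H(\vb)}\int_0^1(1-s)\,\mathrm ds=\frac12\,e^{H(\vb)}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:slice} to each $\vb_j$, multiply by $2w_j$, and sum over $j$. By \eqref{eq:basic} and \eqref{eq:slicecount},
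\[
\sum_{j=1}^kw_je^{H(\vb_j)}
\;\leq\;2\sum_{i=1}^t\int_0^{\alpha_i}\sum_{\ell\in\ext S_i(\tau)}\frac{q[\ell]}{p[\ell]}\,\mathrm d\tau
\;\leq\;2\sum_{i=1}^td_i\alpha_i=\sum_{i=1}^t2d_ic_ie^{h_i}.
\]
Since $\vh$ was arbitrary, Lemma \ref{lem:dual} applies with $\hat c_i=2d_ic_i$.
\end{proof}

\subsection{Proof of the lower bound (Theorem \ref{thm:lower})}\label{sec:lower}

We place $k$ negative exponents close to $\va_i$. Their coefficients are chosen so that at most one negative term is significant at any point, while a SAGE decomposition must pay for all $k$ of them. The dilation that separates the terms is the usual degeneration of tropical geometry.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Multiplying a signomial by $\exp(-\va_i\tr\vx)$ preserves nonnegativity and the SAGE property, so we may assume $\va_i=\bm0$. Choose $\vr$ so that $D=D_i(\vr)$ has distinct vertices $\vx_1,\ldots,\vx_k$, and let $\sigma(\vu)=\sup_{\vx\in D}\vu\tr\vx$. For each $j$, choose $\vu_j\neq\bm0$ in the interior of the normal cone of $D$ at $\vx_j$. Then $\vx_j$ is the unique maximizer of $\vu_j\tr\vx$ over $D$. So the $\vu_j$ are distinct, and some $\delta>0$ satisfies
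\begin{equation}\label{eq:sep}
\sigma\Big(\frac{\vu_j+\vu_{j'}}2\Big)\leq\frac{\sigma(\vu_j)+\sigma(\vu_{j'})}2-\delta\qquad\text{for all }j\neq j'.
\end{equation}

For $\rho>0$, let $\omega(\vx)$ be the largest of $0$ and the numbers $\va_l\tr\vx-\rho r_l$ with $l\neq i$. If $\sigma(\vu)$ is finite, linear programming duality provides $\bm\lambda,\bm\mu\geq\bm0$ with
\[
\vu=\sum_{l\neq i}\lambda_l\va_l+\sum_{l=1}^m\mu_l\vg_l\qquad\text{and}\qquad\sigma(\vu)=\bm\lambda\tr\vr+\bm\mu\tr\bm\beta.
\]
It follows that $\vu\tr\vx\leq\rho\sigma(\vu)+(\bm1\tr\bm\lambda)\,\omega(\vx)$ for $\vx\in\rho X$. Apply this to the vectors $\vu_j$ and to their pairwise averages, and use \eqref{eq:sep}. We obtain a constant $C>0$, independent of $\rho$, such that the functions $\xi_j(\vx)=\vu_j\tr\vx-\rho\sigma(\vu_j)$ satisfy
\[
\xi_j\leq C\omega\qquad\text{and}\qquad\tfrac12(\xi_j+\xi_{j'})\leq C\omega-\rho\delta\quad(j\neq j')
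\]
on $\rho X$. At each point, at most one $\xi_j$ can exceed $C\omega-\rho\delta$. Hence for $\epsilon>0$,
\begin{equation}\label{eq:qbound}
\sum_{j=1}^ke^{\epsilon\xi_j(\vx)}\leq(1+ke^{-\epsilon\rho\delta})\,e^{\epsilon C\omega(\vx)}\qquad\text{for all }\vx\in\rho X.
\end{equation}

Take $0<\eta\leq1$ and $0<\epsilon\leq1/C$, and define
\[
p(\vx)=1+\eta\sum_{l\neq i}\exp(\va_l\tr\vx-\rho r_l),\qquad
q(\vx)=\theta\sum_{j=1}^ke^{\epsilon\xi_j(\vx)},\qquad
\theta=\frac{\eta^{\epsilon C}}{1+ke^{-\epsilon\rho\delta}}.
\]
For small $\epsilon$ the exponents $\epsilon\vu_j$ of $q$ are not columns of $\A$, so $p-q=\Sig(\A,\vc)-q$ has the form \eqref{eq:f}. By \eqref{eq:qbound},
\[
p\geq\max\{1,\eta e^{\omega}\}\geq(\eta e^{\omega})^{\epsilon C}\geq q\qquad\text{on }\rho X.
\]

It remains to exclude a SAGE decomposition. Put $v(\vy)=\max_j\exp(\rho\,\vy\tr\vx_j)$, and let $\Lambda$ be the linear functional on signomials that sends $\exp(\vy\tr\vx)$ to $v(\vy)$. Clearly $\Lambda$ is nonnegative on signomials without negative terms. Suppose $F$ is $\rho X$-AGE with a negative term at the exponent $\vy$, and let $j$ attain the maximum defining $v(\vy)$. Then $\Lambda(F)\geq F(\rho\vx_j)\geq0$. Thus $\Lambda$ is nonnegative on all $\rho X$-SAGE signomials.

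We have $v(\bm0)=1$, $v(\va_l)\leq e^{\rho r_l}$ for $l\neq i$, and $v(\epsilon\vu_j)=e^{\epsilon\rho\sigma(\vu_j)}$. Therefore
\[
\Lambda\big(\Sig(\A,\vk\circ\vc)-q\big)\leq\kappa_i+\eta\sum_{l\neq i}\kappa_l-k\theta.
\]
First choose $\eta$ so that $\kappa_i+\eta\sum_{l\neq i}\kappa_l<k$. Next choose $\epsilon$ so small that this sum is also less than $k\eta^{\epsilon C}$. Since $\theta\to\eta^{\epsilon C}$ as $\rho\to\infty$, the right side of the last display is negative for all large $\rho$.

The final assertion follows by taking $k=d_i$, because $\rho X=X$ for a cone.
\end{proof}

\section{Worst Cases, Exact Values and Optimization}\label{sec:consequences}

\subsection{The largest gap for a given number of terms}

For $N\geq n+1$ let
\[
U(N,n)=\binom{N-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{N-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}.
\]
McMullen's upper bound theorem \cite{McM} states that an $n$-polytope with at most $N$ vertices has at most $U(N,n)$ facets. Equality holds for the cyclic polytope, which is the convex hull of $N$ points on the moment curve. For $n=1,2,3$ the values are $2$, $N$ and $2N-4$.

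\begin{theorem}\label{thm:worst}
Fix $n,t,k\geq1$ and $m\geq0$ with $t+m\geq n+2$, and put $U=U(t+m-1,n)$. Then
\[
\min\{k,U\}\;\leq\;\sup_{\A,X}\Gamma_k(\A,X)\;\leq\;\min\{k,2U\},
\]
where $\A$ has $t$ columns and $X\subset\R^n$ is given by $m$ inequalities. If $m=0$, the supremum is also at most $tU/(n+1)$.
\end{theorem}

\begin{proof}
Each $D_i(\vr)$ is given by $t+m-1$ inequalities, so $d_i\leq U$ by Lemma \ref{lem:poly}. The upper bounds follow from Theorem \ref{thm:upper}, Corollary \ref{cor:main}, and the decomposition $kp-q=\sum_j(p-w_j\exp(\vb_j\tr\vx))$.

For the lower bound, take $t+m-1$ points on the moment curve. Translate them so that the origin is interior to their convex hull and is not one of the points. Label them $\va_2,\ldots,\va_t,\vg_1,\ldots,\vg_m$, and set $\va_1=\bm0$ and $\bm\beta=\bm1$. Then $D_1(\bm1)$ is the polar of a cyclic polytope, so it has $U$ vertices. Apply Theorem \ref{thm:lower} with $\min\{k,U\}$ negative terms.
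\end{proof}

The trivial factor $k$ is therefore optimal until $k$ reaches $U$. Beyond that point, additional negative terms can at most double the worst case. For global nonnegativity with any number of negative terms, the largest gap is $\Theta(t^{\lfloor n/2\rfloor})$ when $n$ is fixed. If instead $t=n+1+r$ with $r\geq1$ fixed, then $t/(n+1)\to1$, and
\[
\sup_{\A}\Gamma(\A)=(1+o(1))\,\frac{2\,(n/2)^r}{r!}\qquad\text{as }n\to\infty.
\]

\subsection{When the gap equals the largest degree}

\begin{theorem}\label{thm:exact}
Let $X=\R^n$. Then $\Gamma(\A)=d(\A)$ in each of the following cases.
\begin{enumerate}
\item $t=n+2$. If $\vz\neq\bm0$ satisfies $\A\vz=\bm0$ and $\bm1\tr\vz=0$, the gap is the larger of $|\{i:z_i>0\}|$ and $|\{i:z_i<0\}|$.
\item All but one of the $\va_i$ lie in a hyperplane. The gap is $V(\A)$.
\item The $\va_i$ are the vertices of a convex polygon. The gap is $t-2$.
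\item The $\va_i$ are the points of $\{0,1\}^n$. The gap is $n!$.
\item $n=1$ and $t\geq3$. The gap is $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We know that $d(\A)\leq\Gamma(\A)\leq V(\A)$. In the first four cases we show $d(\A)\geq V(\A)$, using the identification of $D_i(\vr)$ with a face of $Q(\vh)$ from the proof of Corollary \ref{cor:main}.

(1) The slacks $s_i=h_i-\ell(\va_i)$ identify $Q(\vh)$ with $\{\bm s\geq\bm0:\vz\tr\bm s=\vz\tr\vh\}$. If $\vz\tr\vh>0$, the vertices consist of one point on each coordinate axis $i$ with $z_i>0$. All of them lie on the face $s_l=0$, for any $l$ with $z_l<0$. The case $\vz\tr\vh<0$ is symmetric, and $\vz\tr\vh=0$ gives a single vertex.

(2) The constraints that are tight at a vertex of $Q(\vh)$ come from an affinely spanning set of exponents. So the constraint of the exceptional exponent is tight at every vertex.

(3) A subdivision of a convex $t$-gon by diagonals has at most $t-2$ cells. The fan of $t-2$ triangles at one vertex is a regular triangulation.

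(4) Each cell is a lattice polytope of volume at least $1/n!$, so $V(\A)\leq n!$. For the exponent $\bm0$, consider the region given by $\va\tr\vx\leq\sqrt{\bm1\tr\va}$ for $\va\in\{0,1\}^n\setminus\{\bm0\}$. The vector $(\sqrt l-\sqrt{l-1})_{l=1}^n$ has strictly decreasing entries. Each of its $n!$ permutations is feasible and makes $n$ independent constraints tight.

(5) Here $d(\A)=2$. Let $f\geq0$, fix $\vh$, and choose $\ell_j\in Q(\vh)$ with $\ell_j(b_j)=H(b_j)$, where $H=H_{\vh}$. The interval $\conv\{a_i\}$ contains all $b_j$. On it, $\varphi_j=\exp(\ell_j-H)$ is log-concave with maximum $\varphi_j(b_j)=1$, so $\varphi_j$ is nonincreasing as one moves away from $b_j$. Brouwer's fixed point theorem gives $\bm\pi\in[0,1]^k$ with
\[
\pi_j=\max\Big\{0,\ 1-\sum_{l\neq j}\pi_l\varphi_l(b_j)\Big\}\qquad\text{for all }j.
\]
Then $W=\sum_j\pi_j\varphi_j$ satisfies $W(b_j)\geq1$, with equality when $\pi_j>0$. At a point $y$, the terms with $\pi_j>0$ and $b_j\leq y$ sum to at most the value of $W$ at the largest such $b_j$, which is $1$. The terms with $b_j>y$ are bounded in the same way, so $W\leq2$. Using \eqref{eq:basic} and $H(a_i)\leq h_i$,
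\[
\sum_jw_je^{H(b_j)}\leq\sum_l\pi_l\,q[\ell_l]\leq\sum_l\pi_l\,p[\ell_l]=\sum_ic_ie^{H(a_i)}W(a_i)\leq2\sum_ic_ie^{h_i}.
\]
Lemma \ref{lem:dual} completes the proof.
\end{proof}

By case (1), adding a single positive term in the interior of a Newton simplex raises the gap from $1$ to exactly $n+1$.

\subsection{Corollaries for signomial optimization}

Write $f^\star=\inf_{\R^n}f$ and $f_{\mathsf{SAGE}}=\sup\{\gamma:f-\gamma\text{ is SAGE}\}$. The gap controls the accuracy of SAGE for ratio problems. It also controls the accuracy of $f_{\mathsf{SAGE}}$ when the negative terms have lower weighted degree than the positive terms.

\begin{corollary}\label{cor:opt}
\begin{enumerate}
\item For $p$ and $q$ as in \eqref{eq:f},
\[
\sup_X\frac qp\;\leq\;\inf\{\gamma:\gamma p-q\text{ is $X$-SAGE}\}\;\leq\;2d(\A,X)\,\sup_X\frac qp.
\]
\item Let $\va_1=\bm0$ and $f=\sum_{i\geq2}c_i\exp(\va_i\tr\vx)-q$, with $\vc$ and $q$ as in \eqref{eq:f}. Suppose some $\vz\in\R^n$ and $\vartheta<1$ satisfy $\va_i\tr\vz\geq1$ for all $i\geq2$ and $\vb_j\tr\vz\leq\vartheta$ for all $j$. Then
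\[
\Gamma(\A)^{1/(1-\vartheta)}f^\star\;\leq\;f_{\mathsf{SAGE}}\;\leq\;f^\star\;\leq\;0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem \ref{thm:upper} and the nonnegativity of $X$-SAGE functions on $X$.

For part (2), write $p_0=f+q$. We have $f^\star\leq0$ because $p_0(-s\vz)\to0$ as $s\to\infty$, and we may assume $f^\star$ is finite. Take $\gamma>-f^\star$ and $\kappa>\Gamma(\A)\geq1$, and set $s=(\ln\kappa)/(1-\vartheta)>0$. For every $\vx$,
\[
0\leq\gamma+f(\vx-s\vz)\leq\gamma+e^{-s}p_0(\vx)-e^{-\vartheta s}q(\vx).
\]
Since $\kappa\bm1$ is admissible and $\kappa e^{-s}=e^{-\vartheta s}$, the signomial $\kappa\gamma+e^{-\vartheta s}f$ is SAGE. Hence $f_{\mathsf{SAGE}}\geq-\kappa^{1/(1-\vartheta)}\gamma$. Now let $\gamma\downarrow-f^\star$ and $\kappa\downarrow\Gamma(\A)$.
\end{proof}

\section{Towards the Exact Gap for Every Support}\label{sec:open}

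Our results confine $\Gamma(\A)/d(\A)$ to the interval $[1,2]$ in every dimension. They do not determine this ratio in general.

\begin{question}
Is $(d_1,\ldots,d_t)$ always admissible? In particular, does $\Gamma(\A)=d(\A)$ hold for all $\A$?
\end{question}

A positive answer would identify the unique minimal admissible vector for $X=\R^n$, and it would make the lower bound in Theorem \ref{thm:worst} an equality. It cannot come from sharpening the constant in Lemma \ref{lem:slice} alone. For $\A=[0,1]$, $\vc=\bm1$, $\vh=\bm0$ and $b=1/2$, the sum of integrals in that lemma is
\[
2\int_0^1\frac{\sqrt\tau}{1+\tau}\,\mathrm d\tau=4-\pi<1=e^{H(b)},
\]
even though SAGE is exact for this support.

\section{Appendix}

The following facts are standard. We include proofs because the polyhedra $D_i(\vr)$ may be unbounded or have empty interior.

\begin{lemma}\label{lem:poly}
Let $P\subset\R^n$ be a nonempty pointed polyhedron given by $N$ inequalities.
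\begin{enumerate}
\item Increasing the right-hand sides by sufficiently small positive amounts does not decrease the number of vertices.
\item If $N\geq n+1$, then $|\ext P|\leq U(N,n)$.
\end{enumerate}
Moreover, if $X=\R^n$, then $d_i$ is the largest number of $n$-simplices with vertex $\va_i$ in a regular triangulation of $\A$.
\end{lemma}

\begin{proof}
(1) A vertex $\vx^\star$ of $P$ is the unique maximizer of some linear function. The relaxed polyhedra have the same recession cone as $P$, so this function attains its maximum at a vertex of each of them. There are finitely many bases, and each basic solution is affine in the right-hand side. These maximizing vertices therefore stay bounded as the increments tend to zero. Every limit point is feasible and optimal for $P$, so they converge to $\vx^\star$. Distinct vertices of $P$ thus have distinct relaxed vertices nearby.

(2) By part (1) we may assume that some point satisfies all inequalities strictly. After translating and rescaling, $P=\{\vx:\vy_l\tr\vx\leq1\text{ for }l\in[N]\}$. Let $K=\conv\{\vy_l\}$. Each vertex $\vx$ of $P$ gives a supporting hyperplane $\{\vy:\vy\tr\vx=1\}$ of $K$ that contains $n$ linearly independent $\vy_l$, and distinct vertices give distinct hyperplanes. If $\dim K<n$, there is at most one such hyperplane. Otherwise each one defines a facet of $K$, and the upper bound theorem applies.

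For the last assertion, set $h_i=0$ and $h_l=r_l$ for $l\neq i$. The vertices of $D_i(\vr)$ correspond to the vertices $\ell$ of $Q(\vh)$ with $\ell(\va_i)=h_i$. By part (1), the maximum defining $d_i$ is attained at a generic $\vr$. Then $\vh$ induces a triangulation, and these vertices correspond to its $n$-simplices with vertex $\va_i$. Conversely, every regular triangulation is induced by some $\vh$ with $h_i=0$, and its $n$-simplices with vertex $\va_i$ give distinct vertices of $D_i(\vr)$.
\end{proof}

\end{document}
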